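# Triangle-aware Node Sparsifiers: Preserving Graph Partitions with Relative Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Triangle counts tell us which edges of a network can be sampled without damaging its global structure. Can local information do the same for nodes? Existing node-sampling theorems for cuts in general graphs have additive error, which hides the sparse cuts that community detection looks for.

We prove a node-sampling theorem with relative error. Every connected unweighted graph with $n$ nodes and minimum degree $\delta$ has a reweighted induced subgraph on $(n/\delta)\cdot\mathrm{poly}(\log n/\epsilon)$ nodes with the following property. Each partition of either graph, into any number of parts, has a random counterpart in the other. Every part approximately keeps its internal weight, and its expected boundary grows by a factor of at most $1+\epsilon$. Consequently, one sample preserves the conductance and, for all $k$ at once, the optimal $k$-way normalized cut (an empty part costing 1) up to small relative error.

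Triangles make the sampling simple. In triangle-dense graphs, one round of independent sampling achieves this size, which is impossible in general. If the ego-networks are also well connected, the sampling probabilities can be computed locally. The size is optimal up to the $\mathrm{poly}(\log n/\epsilon)$ factor on every regular triangle-dense graph.

## 1 INTRODUCTION

A community is a set of nodes with many internal edges and a small boundary. Finding the best communities is a global problem, yet methods based on triangles perform well on it [5, 21, 25]. Sotiropoulos and Tsourakakis [22] offered an explanation. An edge in $t$ triangles has effective resistance at most $2/(t+2)$, so triangle counts suffice to build a spectral sparsifier of a triangle-dense graph. They asked how far global graph properties can be predicted from local edge and node properties.

An edge sparsifier retains all $n$ nodes, so the partitioning problem keeps its original number of variables. We ask whether a small sample of the *nodes* determines the community structure. The obstacle is precision. Known sampling theorems preserve optimal cut values up to $\epsilon|E|$ [1, 3, 7, 11, 15], whereas the boundary of a good community is a tiny fraction of $E$.

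Uniform sampling cannot overcome this. Two cliques sharing one node form a triangle-dense graph, and a small uniform sample of it is usually disconnected. We need a score that identifies indispensable nodes, as effective resistance identifies indispensable edges.

- **A sampling theorem with relative error.** We build such a score from the amplified commute distance of von Luxburg, Radl and Hein [19]. Sampling by it preserves every partition, part by part, in the sense of Definition 3.1 (Theorem 3.4). The sample size does not depend on the number of parts or on how sparse the cuts are. Iterating the sampling reduces any connected unweighted graph to $O(\epsilon^{-33}(n/\delta)\log^4 n)$ nodes (Theorem 3.8).

- **Triangles control the score.** One round of independent sampling gives $O(\epsilon^{-33}(n/t)\log^4 n)$ expected nodes when every edge lies in at least $t\ge1$ triangles. The score also has a local upper bound, which combines the quantity $2/(t+2)$ with the algebraic connectivity of ego-networks. In $d$-regular graphs where that connectivity is $\Omega(d)$, uniform sampling suffices (Theorem 3.7).

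- **Lower bounds.** Every $d$-regular triangle-dense graph requires $\Omega(n/d)$ nodes for small $\epsilon$. Without the triangle condition, one round of independent sampling can require $\Omega(\sqrt n)$ nodes even when $\delta=n/2$ (Section 4).

The results are theoretical. They shrink the graph only when degrees exceed $\mathrm{poly}(\log n/\epsilon)$, and the exponents are not optimized. Table 1 collects the notation. Graphs are undirected and have no loops or parallel edges.

| Symbol | Definition | Description |
|---|---|---|
| $d_v$ | $\sum_u w_{uv}$ | Degree |
| $P_{uv}$ | $w_{uv}/d_u$ | Random walk matrix |
| $\lVert f\rVert^2$ | $\sum_v d_vf(v)^2$ | Norm |
| $\Gamma_f(v)$ | $\sum_u w_{uv}(f(u)-f(v))^2$ | Energy at $v$ |
| $\mathcal E(f)$ | $\frac12\sum_v\Gamma_f(v)$ | Laplacian quadratic form |
| $e(S)$, $\partial(S)$ | Weight inside $S$, weight leaving $S$ | Interior, boundary |
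| $\phi(S)$ | $\partial(S)/(2e(S)+\partial(S))$, with $\phi(\emptyset)=1$ | Conductance |
| $t(u,v)$ | Number of common neighbors | Triangle count |
| $N[v]$ | $v$ and its neighbors | Nodes of the ego-network |
| $\lambda_v$ | Second smallest eigenvalue of the Laplacian $D-A$ of $G[N[v]]$ | Ego-network connectivity |

**Table 1: Notation.**

## 2 RELATED WORK

**Edge sparsifiers.** Benczúr and Karger [4] preserve all cuts, and Spielman and Srivastava [23] the Laplacian quadratic form, with $O(n\log n/\epsilon^2)$ sampled edges. Le [17] and Sotiropoulos and Tsourakakis [22] replace global scores by triangle counts. The latter authors also tried the corrected resistances of [19] as indicators of community boundaries, and found no improvement. Here those quantities measure the importance of nodes.

**Node sampling.** Random induced subgraphs approximate partition problems in dense graphs with additive error [1, 15]. Feige and Schechtman [11] and Barak et al. [3] obtain samples of about $n/d$ nodes in near-regular graphs. Bhaskara, Daruki and Venkatasubramanian [7] remove the regularity assumption for Max-Cut and max-agreement correlation clustering. We use their reweighting, and like [1, 7] we argue by duality. The error in all these results is proportional to $|E|$.

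Chen, Khanna and Li [10] and Assadi, Kapralov and Yu [2] show that expanders of large minimum degree remain expanders under node sampling, with a loss in expansion. The analysis in [10] uses bottom eigenvectors and repeated sampling, as ours does. However, even the exact spectral gap determines conductance only up to the quadratic loss in Cheeger's inequality. For point clouds in Euclidean domains, optimal cuts are known to converge to their continuum limits [14].

**Other node reductions.** Kawarabayashi and Thorup [16] contract a simple graph to $\tilde O(n/\delta)$ nodes while retaining its nontrivial minimum cuts. Li and Schild [18] construct small minors that preserve electrical energies on a prescribed subspace.

**Theoretical preliminaries.** We write $a\lesssim b$ for $a=O(b)$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any fixed $c$, on which the other constants may depend. We use the minimax theorem, Bernstein's inequality, and its matrix version.

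**Theorem 2.1 (Tropp [24]).** *Let $X_i$ be independent mean-zero matrices with both dimensions at most $n$. Suppose that $\|X_i\|\le a$, and that $\sum\mathbb E X_iX_i^T$ and $\sum\mathbb E X_i^TX_i$ have norm at most $\nu$. Then w.h.p. $\|\sum X_i\|\lesssim\sqrt{\nu\log n}+a\log n$.*

Throughout, the variables $\xi_v$ are independent, equal to $1/p_v$ with probability $p_v$ and to $0$ otherwise. Suppose that $Y_v\succeq0$, that $\|\sum Y_v\|\le b$, and that $\|Y_v\|\le ap_v$ whenever $p_v<1$. Theorem 2.1 then gives, w.h.p.,

$$\Big\|\sum_v(\xi_v-1)Y_v\Big\|\lesssim\sqrt{ab\log n}+a\log n,\qquad \Big\|\sum_v\xi_vY_v\Big\|\lesssim b+a\log n.\tag{1}$$

Our proofs also borrow decoupling for random submatrices [20], greedy approximation [13], a multiscale union bound [8], and the description of partitions by multi-well potentials [6].

## 3 PROPOSED METHOD

**Equivalent graphs.** Graphs on different node sets do not have the same partitions, so we ask for a correspondence.

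*Definition 3.1.* Two weighted graphs are **$\epsilon$-equivalent** if the following holds. For every $k$ and every partition $S_1,\dots,S_k$ of either graph, there is a random partition $S_1',\dots,S_k'$ of the other such that, for every $i$,

$$\mathbb E\,\partial(S_i')\le(1+\epsilon)\,\partial(S_i),\qquad |e(S_i')-e(S_i)|\le\epsilon\, e(S_i)+Z_i,$$

where $Z_i\ge0$ is a random variable with $\mathbb EZ_i\le\epsilon\,\partial(S_i)$. Parts may be empty.

All errors for a part are relative to that part. Randomness and empty parts are needed because a small graph cannot host, for example, the partition into $n$ singletons. By substitution, composing an $\epsilon_1$-equivalence with an $\epsilon_2$-equivalence gives an $\epsilon$-equivalence with

$$1+2\epsilon=(1+2\epsilon_1)(1+2\epsilon_2).\tag{2}$$

The conductance of a graph is $\min_S\max(\phi(S),\phi(\bar S))$. Its $k$-way normalized cut is the minimum of $\sum_i\phi(S_i)$ over partitions into $k$ possibly empty parts. An empty part costs 1, as a singleton does.

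**Lemma 3.2.** *For $\epsilon\le1/2$, two connected $\epsilon$-equivalent graphs have the same conductance, and the same $k$-way normalized cut for every $k$, up to a factor $1+O(\sqrt\epsilon)$.*

*Proof.* Consider a part $S$ with values $e,\partial$ and its counterpart $S'$ with values $e',\partial'$. If $e\le\sqrt\epsilon\,\partial$, then $\phi(S')\le1\le(1+2\sqrt\epsilon)\phi(S)$. Otherwise, $e'+Z\ge(1-\epsilon)e$ gives

$$\phi(S')\le\frac{\partial'+2Z}{\partial'+2(1-\epsilon)e}.$$

By Jensen's inequality, $\mathbb E\phi(S')\le(1+O(\epsilon))\phi(S)+2\epsilon\partial/e\le(1+O(\sqrt\epsilon))\phi(S)$. Summing over the parts handles normalized cuts. For conductance, repeat the calculation with the smaller internal weight of the two parts and $Z=Z_1+Z_2$. Finally, exchange the two graphs. □

**Node scores.** For a connected graph $G$, define

$$\tau(u,v)=\max_{\mathcal E(f)=1}\big(Pf(u)-Pf(v)\big)^2,\qquad \tau_v=\sum_uw_{uv}\tau(u,v),\qquad \iota_v=\max_uP_{uv}.$$

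Thus $\tau(u,v)$ is the effective resistance between the neighbor distributions of $u$ and $v$. It equals $R_{\rm eff}(u,v)-1/d_u-1/d_v+2w_{uv}/(d_ud_v)$, the amplified commute distance of [19]. The number $\iota_v$ is the largest share that $v$ has in a neighbor's degree.

Put $I(G)=\sum_v\iota_v$. Always $I(G)\ge1$, and in an unweighted graph $I(G)\le n/\delta$.

**Lemma 3.3.** *We have $\sum_v\tau_v\le2I(G)$. If $G$ is unweighted, then every edge $(u,v)$, with $t=t(u,v)$, satisfies*

$$\tau(u,v)\le\frac{2(\tau_u+\tau_v)}{t+4},\qquad \tau(u,v)\le\frac{2}{t+2}\Big(\frac1{\lambda_u}+\frac1{\lambda_v}\Big),\qquad\lambda_v\le t+2.$$

*Proof.* Let $\varphi_i$ be orthonormal eigenfunctions of $P$ with eigenvalues $1=\nu_1>\nu_2\ge\cdots$. Then $\mathcal E(\varphi_i)=1-\nu_i$ and

$$\tau(u,v)=\sum_{i\ge2}\frac{\nu_i^2}{1-\nu_i}(\varphi_i(u)-\varphi_i(v))^2.$$

Hence $\sum_v\tau_v=2\sum_{i\ge2}\nu_i^2\le2\sum_{u,v}P_{vu}P_{uv}\le2I(G)$.

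The same formula gives $\tau(u,v)\le2\tau(u,z)+2\tau(z,v)$. Summing over the common neighbors $z$ yields $t\,\tau(u,v)\le2(\tau_u+\tau_v)-4\tau(u,v)$.

Let $\pi$ be uniform on the $t+2$ nodes of $N[u]\cap N[v]$. The vector $P_{u\cdot}-\pi$ is supported on $N[u]$ and sums to zero. Its squared Euclidean length is

$$\frac1{d_u}+\frac1{t+2}-\frac{2(t+1)}{d_u(t+2)}\le\frac1{t+2}.$$

Therefore $(Pf(u)-\pi f)^2\le\mathcal E(f)/(\lambda_u(t+2))$. Combining this with the same bound at $v$ proves the second inequality.

Finally, $u$ has degree $t+1\le d_v$ in $G[N[v]]$. Fiedler's bound [12] gives $\lambda_v\le(1+1/d_v)(t+1)\le t+2$. □

Call probabilities $p_v\in(0,1]$ **$K$-admissible** if

$$p_v\ge K(\iota_v+\tau_v)\ \text{ whenever }p_v<1,\qquad p_up_v\ge Kw_{uv}\tau(u,v)\ \text{ whenever }p_u,p_v<1.$$

> **Algorithm 1: Node sparsifier**
>
> **Input:** Graph $G$, probabilities $p_v$.
>
> 1. Put each node $v$ in $U$ independently with probability $p_v$.
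> 2. Set $\xi_v=1/p_v$ for $v\in U$, and $\xi_v=0$ otherwise.
> 3. **Return** the induced subgraph $H$ on $U$, with weights $\xi_u\xi_vw_{uv}$.

Let $K(\epsilon)=C\epsilon^{-33}\log^4n$ for a sufficiently large constant $C$. Our main result is the following.

**Theorem 3.4.** *Let $G$ be connected, with at most $n$ nodes and with edge weights that are at least $1$ and sum to at most $n^3$. Let $\epsilon\in(0,1)$. If the probabilities are $K(\epsilon)$-admissible, then w.h.p. the output of Algorithm 1 is connected and $\epsilon$-equivalent to $G$.*

The proof has three steps. We first separate the low-dimensional part of a function from the rest. We then show that sampling preserves a multi-well potential on the low-dimensional part, which is the main step. Finally, duality converts this into a correspondence between partitions.

Write $K=K(\epsilon)$ and $\theta=c\epsilon$ for a small constant $c$. Since $\iota_v\ge n^{-3}$, all probabilities equal 1 if $K>n^3$. So we may assume $K\le n^3$, and in particular $\theta\ge1/n$.

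Let $W$ be the span of the eigenfunctions of $P$ whose eigenvalues have absolute value at least $\theta$. Every function $h$ satisfies

$$d_v\,(Ph(v))^2\le\sum_uw_{uv}h(u)^2\le\iota_v\|h\|^2.\tag{3}$$

Every $f\in W$ equals $Pf^*$ for some $f^*\in W$ with $\|f^*\|\le\|f\|/\theta$ and $\mathcal E(f^*)\le\mathcal E(f)/\theta^2$. Hence, for $f\in W$,

$$(f(u)-f(v))^2\le\frac{\tau(u,v)}{\theta^2}\mathcal E(f),\qquad\Gamma_f(v)\le\frac{\tau_v}{\theta^2}\mathcal E(f),\qquad d_vf(v)^2\le\frac{\iota_v}{\theta^2}\|f\|^2.\tag{4}$$

Put $\|h\|_\xi^2=\sum_v\xi_vd_vh(v)^2$, and let $\mathcal E_H$ be the Laplacian quadratic form of $H$.

**Lemma 3.5.** *W.h.p., the following hold for all nodes $u$, all $f\in W$ and all functions $h$.*

1. $\sum_vP_{uv}\xi_v=1\pm O(\theta^5)$.
2. $\|Ph\|_\xi^2=\|Ph\|^2\pm O(\theta^5)\|h\|^2$. *In particular, $\|f\|_\xi^2=(1\pm O(\theta^3))\|f\|^2$.*
3. $\sum_v\xi_v\Gamma_f(v)\lesssim\mathcal E(f)$.
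4. *If $h$ is orthogonal to $W$ with respect to $\|\cdot\|_\xi$, then $\mathcal E_H(f+h)=(1\pm O(\theta))(\mathcal E(f)+\|h\|_\xi^2)$.*

*Proof.* Let $\eta=\log n/(\theta\sqrt K)\le\theta^5$. Parts 1–3 follow from (1), using $P_{uv}\le\iota_v$, (3) and (4) respectively. Here and below, energy forms are operators on $W$ modulo constants, with squared norm $\mathcal E$. Admissibility and (1) also give

$$\sum_v\xi_vw_{uv}\tau(u,v)\lesssim \frac{p_u\log n}{K}\qquad\text{whenever }p_u<1.\tag{5}$$

For part 4, label the nodes by distinct vectors in $\mathbb F_2^{\lceil\log_2n\rceil}$. The affine functions define at most $4n$ splits $(V_1,V_2)$. Each ordered pair of distinct nodes lies in $V_1\times V_2$ for exactly a quarter of the splits. So a sum over such pairs is four times the average of its restrictions to $V_1\times V_2$, and it suffices to bound each restriction. We always expose $V_2$ first.

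*The term $\mathcal E_H(f)$.* Let $Y_{uv}$ be the form $w_{uv}(f(u)-f(v))^2$. The error on a split is

$$\sum_{v\in V_2}(\xi_v-1)\sum_{u\in V_1}Y_{uv}+\sum_{u\in V_1}(\xi_u-1)\sum_{v\in V_2}\xi_vY_{uv}.$$

Apply (1) to the first sum, and then conditionally to the second. By (4), (5) and part 3, we may take $b\lesssim1$ and $a\lesssim\log n/(K\theta^2)$ in both. Thus $\mathcal E_H(f)=(1\pm O(\eta))\mathcal E(f)$.

*The cross term.* Define $(M_vf)(u)=d_u^{-1/2}w_{uv}(f(u)-f(v))$ and $M=\sum_v(\xi_v-1)M_v$. Since $f-Pf\in W$, orthogonality gives

$$\mathcal E_H(f,h)=\sum_u\xi_u\sqrt{d_u}\,h(u)\,(Mf)(u).$$

Factor $M_v=\mathrm{diag}_u(\sqrt{P_{uv}})\,T_v$, where $|T_vf|^2=\Gamma_f(v)$. Then $\|T_v\|^2\le\tau_v/\theta^2$ and $\sum_vT_v^TT_v=2\,\mathrm{Id}$. Over the nodes with $p_v<1$, this yields

$$\frac{\|M_v\|}{p_v}\le\frac1{K\theta},\qquad\Big\|\sum_v\frac{M_v^TM_v}{p_v}\Big\|\le\frac2K,\qquad\Big\|\sum_v\frac{M_vM_v^T}{p_v}\Big\|\le\frac1{K\theta^2}.$$

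By Theorem 2.1, $M'=\sum_{v\in V_2}(\xi_v-1)M_v$ has norm $O(\eta)$. If $p_u<1$, then by Cauchy–Schwarz and (5) its row $u$ has squared norm at most

$$\Big(\sum_{v\in V_2}(\xi_v+1)P_{uv}\Big)\Big(\sum_{v\in V_2}(\xi_v+1)\frac{w_{uv}\tau(u,v)}{\theta^2}\Big)\lesssim\frac{p_u\log n}{K\theta^2}.$$

Exposing $V_1$ and applying (1) gives $\sum_{u\in V_1}\xi_u(M'f)(u)^2\lesssim\eta^2\mathcal E(f)$. Hence $|\mathcal E_H(f,h)|\lesssim\eta\|h\|_\xi\sqrt{\mathcal E(f)}$.

*The term $\mathcal E_H(h)$.* Let $N$ have entries $w_{uv}/\sqrt{d_ud_v}$. Let $N_0$ be its spectral part with eigenvalues in $(-\theta,\theta)$, and let $R=\mathrm{diag}(\sqrt{\xi_v})$. By part 1 and orthogonality,

$$\mathcal E_H(h)=\big(1\pm O(\theta^5)\pm\|RN_0R\|\big)\|h\|_\xi^2.$$

Since $(N^2)_{vv}\le\iota_v$, column $v$ of $N_0$ has squared length at most $\iota_v$. Also $N_{uv}\le\sqrt{\iota_u\iota_v}$, and Cauchy–Schwarz in the eigenbasis gives $|(N-N_0)_{uv}|\le\sqrt{\iota_u\iota_v}/\theta$. So $|(N_0)_{uv}|\le2\sqrt{\iota_u\iota_v}/\theta$. The diagonal entries of $RN_0R$ therefore have absolute value at most $\max(\theta,2/(K\theta))=\theta$.

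For the off-diagonal part, fix a split and sample the columns in $V_2$. By (1), the resulting matrix has squared norm $O(\theta^2+\log n/K)=O(\theta^2)$, and its row $u$ has squared length $O(\iota_u)$. Sampling the rows in $V_1$ and applying (1) again leaves squared norm $O(\theta^2)$. Thus $\|RN_0R\|\lesssim\theta$. Adding the three terms proves part 4. □

**The multi-well potential.** For functions with values in $\mathbb R^k$, squared norms and energies are summed over coordinates. Call $b\in\mathbb R_{>0}^k$, with $k\le n$, a *scale vector* if each $b_i^2$ is an integer power of $1+\theta$ in $[n^{-5},1]$. The *well* $c_i$ is $b_i$ times the $i$-th unit vector. Set

$$\psi(z)=\min_i|z-c_i|^2.$$

**Lemma 3.6.** *Fix $B>0$. W.h.p., for every scale vector and every $f\in W^k$ with $\mathcal E(f)+\sum_vd_v\psi(f(v))\le B$,*

$$\Big|\sum_v(\xi_v-1)\,d_v\,\psi(Pf(v))\Big|\lesssim\theta^5B.$$

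*Proof.* Up to permuting coordinates, there are $\exp(O(\theta^{-1}\log^2n))$ scale vectors. Fix one for now, and call the functions $f$ in the statement *feasible*. Let $x(u)$ be a nearest well to $f(u)$, and put $h=f-x$. Define

$$s_v^2=\sum_uP_{vu}\big(|h(u)|^2+|f(u)-f(v)|^2\big),\qquad \ell_v=\psi(Pf(v))-|Ph(v)|^2,\qquad\sigma_v=\frac{\iota_v+\tau_v}{\theta^2}.$$

Then $|\ell_v|\lesssim s_v^2$. By (3), (4) and Lemma 3.5,

$$d_vs_v^2\le\sigma_vB,\qquad\sum_v(\xi_v+1)d_vs_v^2\lesssim B.\tag{6}$$

Part 2 of Lemma 3.5 handles the terms $|Ph(v)|^2$. It remains to bound $\sum_v(\xi_v-1)d_v\ell_v$.

*Step 1: short codes.* Consider a Euclidean space with $q$ given linear functionals, called tests, and a vector $z$ of length at most $r$. Start from $\hat z=0$. While some test $T$ has $|T(z-\hat z)|>2^{-j}r\|T\|$, move $\hat z$ a distance $2^{-j}r$ along the normal of $T$, towards $z$. Each move decreases $|z-\hat z|^2$ by at least $4^{-j}r^2$. So the process stops within $4^j$ moves, and there are at most $(2q+1)^{4^j}$ possible results.

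Let $\alpha_{v,j}=2^{-j}\sqrt{\sigma_vB/d_v}$ and $\chi_i(t)=\exp(2\pi\sqrt{-1}\,t/b_i)$. The *level-$j$ code* of $f$ consists of the results of the following three runs.

(a) Encode $f$ modulo constants in the energy norm, testing $f_i(u)-f_i(v)$ for all edges and all $i$. By (4), we obtain vectors $D_{uv}$ with $|f(u)-f(v)-D_{uv}|_\infty\le2^{-j}\sqrt{\tau(u,v)B}/\theta$. The average of this error over $u\sim P_{v\cdot}$ is at most $\alpha_{v,j}$.

(b) Encode jointly the $2k+1$ functions $h_i$, $|h|\mathbf 1[x=c_i]$ and $|h|$. Their total squared norm is at most $3B$. Test the average of each under every $P_{v\cdot}$.

(c) Encode jointly the functions $z_i=b_i(\chi_i(h_i)-1)$, of total squared norm at most $4\pi^2B$. Test the real and imaginary parts of $\sum_uP_{vu}z_i(u)\chi_i(-D_{uv,i})$ for all $v$ and $i$.

By (3), the tests at $v$ in (b) and (c) are determined up to $O(\alpha_{v,j})$. There are $O(n^3)$ tests. So the codes of levels $0,\dots,j$ together take $\exp(O(4^j\log n))$ values, whatever $k$ is.

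*Step 2: the code nearly determines $\ell_v$.* Suppose that $f$ and $\tilde f$ have the same level-$j$ code. Let $\alpha=\alpha_{v,j}$ and $s\ge\max(s_v,\tilde s_v)$. We claim that

$$|\ell_v-\tilde\ell_v|\lesssim\rho s,\qquad\text{where }\rho=\sqrt{\alpha s}.\tag{7}$$

This is trivial unless $\alpha/s$ is below a small constant, so assume that it is.

Let $u,u'$ be independent with law $P_{v\cdot}$. Put $r=\mathbb Eh(u)$, $m=\mathbb Ex(u)$ and $\beta_i=\Pr[x(u)=c_i]$, so that $m_i=b_i\beta_i$. Then $|r|\le s$ and $|r-\tilde r|_\infty\lesssim\alpha$, and

$$\ell_v=\min_l\big(2\langle r,m-c_l\rangle+|m-c_l|^2\big).$$

The variance of $x(u)$ is $\sum_ib_i^2\beta_i(1-\beta_i)\le2s^2$. By Cauchy–Schwarz,

$$\sum_{i:\ \beta_i\le1/2}m_i\lesssim s,\tag{8}$$

and likewise for $\tilde m$.

Since $\chi_i(x_i(u))=1$, we have the exact identity

$$\chi_i(f_i(v))=\mathbb E\big[\chi_i(h_i(u))\,\chi_i(f_i(v)-f_i(u))\big].$$

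Runs (a) and (c) determine its right side up to $O(\alpha/b_i)$. They therefore determine $f_i(v)$ modulo $b_i$ up to $O(\alpha)$. As $m=f(v)+\mathbb E[f(u)-f(v)]-r$, we obtain

$$\operatorname{dist}(m_i-\tilde m_i,\ b_i\mathbb Z)\lesssim\alpha\qquad\text{for all }i.\tag{9}$$

*Case 1: $|m-\tilde m|_\infty\le\rho$.* In coordinates with $\beta_i,\tilde\beta_i\le1/2$, (9) gives $|m_i-\tilde m_i|\lesssim\alpha$. By (8), these coordinates contribute $O(\alpha s)$ to $|m-\tilde m|^2$. There are at most two other coordinates, so $|m-\tilde m|\lesssim\rho$.

Let $l$ attain the minimum for $\ell_v$. Then $|m-c_l|\le|r|+\sqrt{\psi(Pf(v))}\lesssim s$. Hence $|\tilde m-c_l|\lesssim s$, and (8) upgrades this to $|\tilde m-c_l|_1\lesssim s$. It follows that

$$\tilde\ell_v-\ell_v\le2\langle\tilde r-r,\tilde m-c_l\rangle+\langle\tilde m-m,\ 2r+m+\tilde m-2c_l\rangle\lesssim\alpha s+\rho s.$$

The reverse bound follows by symmetry.

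*Case 2: some coordinate differs by more than $\rho$.* By symmetry, suppose that $m_i-\tilde m_i>\rho$. Then $b_i>\rho$, and (9) forces $m_i-\tilde m_i\ge b_i-O(\alpha)$. So $1-\beta_i$ and $\tilde\beta_i$ are both $O(\kappa)$, where $\kappa=\alpha/\rho=\rho/s$.

By run (b) and Cauchy–Schwarz,

$$\mathbb E|h(u)|\le\mathbb E\big[|\tilde h(u)|\,\mathbf 1[\tilde x(u)=c_i]\big]+O(\alpha)+s\sqrt{1-\beta_i}\lesssim s\sqrt\kappa.$$

Run (b) then also gives $\mathbb E|\tilde h(u)|\lesssim s\sqrt\kappa$.

Since $x(u)\ne x(u')$ with probability $O(\kappa)$, the variance bound gives $\mathbb E|x(u)-x(u')|\lesssim s\sqrt\kappa$. Now use $x=f-h$, $\tilde x=\tilde f-\tilde h$ and run (a) to obtain

$$\mathbb E|\tilde x(u)-\tilde x(u')|_\infty\lesssim s\sqrt\kappa.$$

A difference of wells has at most two nonzero coordinates, so this also holds in Euclidean norm. Thus each of $m,\tilde m$ is within $O(s\sqrt\kappa)$ of a well, and $|r|,|\tilde r|\lesssim s\sqrt\kappa$. Both $|\ell_v|$ and $|\tilde\ell_v|$ are therefore $O(\kappa s^2)=O(\rho s)$. This proves (7).

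*Step 3: a union bound at each scale.* Let $\zeta=\theta^5$ and $J=\lceil\log_2n\rceil$. Call level $j$ *coarse* for $v$ if some feasible $\tilde f$ shares the codes of $f$ at levels $0,\dots,j$ and has $\tilde s_v<\zeta^{-2}\alpha_{v,j}$. Choose such a witness as a function of those codes and $v$ only.

The coarse levels form an initial segment, which contains $0$ by (6). Let $j(v)$ be the last coarse level that is at most $J$.

If $j=j(v)<J$, let $\hat\ell_v$ be the value $\tilde\ell_v$ of the level-$j$ witness. Level $j+1$ is not coarse, so $s_v\ge\zeta^{-2}\alpha_{v,j}/2$. Applying (7) with $s=2s_v$ gives

$$|\ell_v-\hat\ell_v|\lesssim\zeta s_v^2,\qquad|\hat\ell_v|\lesssim\zeta^{-4}\alpha_{v,j}^2\lesssim s_v^2.$$

If $j(v)=J$, set $\hat\ell_v=0$. In this case $|\ell_v|\lesssim\zeta s_v^2+\zeta^{-4}\alpha_{v,J}^2$. This is immediate when $s_v\le\zeta^{-2}\alpha_{v,J}$, and follows from (7) otherwise.

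Only nodes with $p_v<1$ contribute to our sum, and they satisfy $\sigma_v/p_v\le1/(K\theta^2)$. By (6),

$$\sum_v|\xi_v-1|\,d_v\,|\ell_v-\hat\ell_v|\lesssim\zeta B+\frac{n4^{-J}B}{\zeta^4K\theta^2}\lesssim\zeta B.$$

Finally, fix $j<J$ and consider $\sum_{v:\,j(v)=j}(\xi_v-1)d_v\hat\ell_v$. Its coefficients are determined by the scale vector and the codes up to level $j+1$. They therefore range over a deterministic family of size $\exp(O(4^j\theta^{-1}\log^2n))$.

Every member of this family has $\sum d_v|\hat\ell_v|\lesssim B$, and has $d_v|\hat\ell_v|/p_v\lesssim4^{-j}B/(\zeta^4K\theta^2)$ when $p_v<1$. By Bernstein's inequality, the sum exceeds $\zeta B/J$ in absolute value with probability at most

$$2\exp\big(-\Omega(4^j\zeta^6\theta^2K/J^2)\big).$$

Since $\zeta^6\theta^2=\theta^{32}$, our choice of $K$ allows a union bound over the family. Summing over $j$ completes the proof. □

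*Proof of Theorem 3.4.* Assume the conclusions of Lemma 3.5, and of Lemma 3.6 with $B$ a sufficiently large multiple of $\theta^{-4}$. By part 4 of Lemma 3.5, only constants have zero energy in $H$. So $H$ is connected.

Give $G$ the node measure $d_v$, and give $H$ the node measure $\xi_vd_v$. In each graph, the degrees agree with the measure up to $1\pm O(\theta)$, and so the total weights of the two graphs agree up to $1\pm O(\theta)$. Part 4 of Lemma 3.5 also holds for $G$ with its own measure, by the definition of $W$.

Call either graph the *source*, with measure $\mu$, and the other the *target*, with measure $\mu'$. Take a partition of the source and discard its empty parts. The one-part partition corresponds to the one-part partition. Otherwise, $B_i=\partial(S_i)$ satisfies $1\le B_i\lesssim n^3$.

Write $\mathbf 1_{S_i}=f_i+h_i$, where $f_i\in W$ and $h_i$ is $\mu$-orthogonal to $W$. Then

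$$\mathcal E(f_i)+\|h_i\|_\mu^2=(1\pm O(\theta))B_i.\tag{10}$$

*A fractional counterpart.* The set $F=\{v:p_v=1\}$ lies in both graphs, and $\mu=\mu'$ on it. Let $\mathcal Y$ be the set of assignments of a probability vector $y(v)\in\mathbb R^k$ to each target node that agree with the given partition on $F$. Let $\Pi$ be the $\mu'$-orthogonal projection onto $W$. Define

$$C_i(y)=\sum_v\mu_v'\big[y_i(v)(1-f_i(v))^2+(1-y_i(v))f_i(v)^2\big],$$

$$\Phi_i(y)=C_i(y)+2\theta^{-1}\sqrt{B_i}\,\|\Pi(y_i-f_i)\|_{\mu'}-\|h_i\|_\mu^2.$$

We claim that some $y\in\mathcal Y$ has $\Phi_i(y)\le O(\theta)B_i$ for all $i$.

Each $\Phi_i$ is convex. By minimax, it suffices to achieve $\sum_i\pi_i\Phi_i(y)/B_i\le O(\theta)$ for each probability vector $\pi$. Round $\max(\pi_i/B_i,n^{-5})$ up to a power $b_i^2$ of $1+\theta$. This gives a scale vector with $\sum_ib_i^2B_i\le1+O(\theta)$. Since $\Phi_i\ge-2B_i$, it suffices to achieve $\sum_ib_i^2\Phi_i(y)\le O(\theta)$.

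Let $\omega$ range over the elements of $W^k$ with $\|\omega_i\|_{\mu'}\le\sqrt{B_i}/\theta$ for all $i$. Then

$$\sum_ib_i^2\big(\Phi_i(y)+\|h_i\|_\mu^2\big)=\max_\omega\Lambda(y,\omega),\qquad\Lambda(y,\omega)=\sum_ib_i^2\big(C_i(y)+2\langle\omega_i,y_i-f_i\rangle_{\mu'}\big).$$

The function $\Lambda$ is affine in each argument. By minimax again, we may fix $\omega$ before choosing $y$.

Put $g_i=b_i(f_i-\omega_i)$ and $\Psi_\mu=\sum_v\mu_v\psi(g(v))$, and define $\Psi_{\mu'}$ likewise. Completing the square gives

$$\Lambda(y,\omega)=\sum_v\mu_v'\sum_ly_l(v)|c_l-g(v)|^2-\sum_ib_i^2\|\omega_i\|_{\mu'}^2.$$

Outside $F$, each node can choose its nearest well. Hence

$$\min_y\Lambda(y,\omega)=\Psi_{\mu'}+\Xi-\sum_ib_i^2\|\omega_i\|_{\mu'}^2,\tag{11}$$

where $\Xi\ge0$ is the extra cost of the prescribed wells on $F$. The source partition pays the same extra cost on $F$, so

$$\Psi_\mu+\Xi\le\sum_ib_i^2\|h_i+\omega_i\|_\mu^2=\sum_ib_i^2\|h_i\|_\mu^2+\sum_ib_i^2\|\omega_i\|_\mu^2\lesssim\theta^{-2}.\tag{12}$$

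We next check the hypothesis of Lemma 3.6. By (10) and $\mathcal E(\omega_i)\le2\|\omega_i\|^2$, we have $\mathcal E(g)\lesssim\theta^{-2}$. We also have $\sum_vd_v\psi(g(v))\lesssim\theta^{-2}$. If the source is $G$, this is (12). If the source is $H$, sum the inequality

$$\psi(g(v))\le2\psi(g(u))+2|g(u)-g(v)|^2$$

with weights $\xi_uw_{uv}$, and use (12) with parts 1 and 3 of Lemma 3.5.

Write $g=Pg^*$ with $g^*\in W^k$. Then $\mathcal E(g^*)\lesssim\theta^{-4}$ and $\|g^*-g\|^2\le2\mathcal E(g^*)$, so $\sum_vd_v\psi(g^*(v))\lesssim\theta^{-4}$. Lemma 3.6 applied to $g^*$ gives $|\Psi_\mu-\Psi_{\mu'}|\lesssim\theta$.

By part 2 of Lemma 3.5, the sums involving $\|\omega_i\|^2$ in (11) and (12) also differ by $O(\theta)$. Therefore $\min_y\Lambda(y,\omega)\le\sum_ib_i^2\|h_i\|_\mu^2+O(\theta)$, which proves the claim. In particular, for every $i$,

$$C_i(y)\le\|h_i\|_\mu^2+O(\theta B_i),\qquad\|\Pi(y_i-f_i)\|_{\mu'}\lesssim\theta\sqrt{B_i}.\tag{13}$$

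*Rounding.* Assign each target node $v$ independently to a part drawn from $y(v)$. Let $X_i$ be the indicator of the resulting part $S_i'$. Put $f_i'=\Pi X_i$ and $h_i'=X_i-f_i'$. Then

$$\mathbb E\|h_i'\|_{\mu'}^2\le\mathbb E\|X_i-f_i\|_{\mu'}^2=C_i(y).$$

Only nodes outside $F$ are random. For these, (4) gives $\|\Pi\mathbf 1_v\|_{\mu'}^2\lesssim\mu_v'/(K\theta^2)$. Therefore

$$\mathbb E\|\Pi(X_i-y_i)\|_{\mu'}^2=\sum_v\mathrm{Var}(X_i(v))\,\|\Pi\mathbf 1_v\|_{\mu'}^2\lesssim\frac{C_i(y)}{K\theta^2}.$$

With (13), this yields $\mathbb E\|f_i'-f_i\|^2\lesssim\theta^2B_i$.

Now $\mathcal E(f_i')\le(1+\theta)\mathcal E(f_i)+O(\theta^{-1})\|f_i'-f_i\|^2$. Using (10), its analogue in the target, and (13), we obtain

$$\mathbb E\,\partial(S_i')\le(1+O(\theta))B_i.$$

For the internal weights, recall that $2e(S)$ is the sum of the degrees in $S$ minus $\partial(S)$. By (10),

$$2e(S_i)=\langle f_i,Pf_i\rangle\pm O(\theta)\big(\|f_i\|^2+\|h_i\|_\mu^2\big),$$

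and the same holds with primes. The two inner products differ by $O(\theta\|f_i\|^2+\theta^{-1}\|f_i'-f_i\|^2)$. Since $\|f_i\|^2+\|h_i\|_\mu^2\lesssim e(S_i)+B_i$, we get

$$|e(S_i')-e(S_i)|\lesssim\theta\,e(S_i)+\Big[\theta B_i+\theta\|h_i'\|_{\mu'}^2+\theta^{-1}\|f_i'-f_i\|^2\Big].$$

The bracket has expectation $O(\theta B_i)$. Choosing $c$ small enough finishes the proof. □

The correspondence also preserves location. Within their respective graphs, $S_i$ and $S_i'$ differ from the same set $\{f_i\ge1/2\}$ by expected volume $O(\partial(S_i))$.

**Triangle-aware sampling.** Admissibility constrains edges as well as nodes, because an edge survives only when both endpoints do. Triangles take care of the edge constraint. For an unweighted graph, define

$$t_v=\min_{u\sim v}t(u,v),\qquad q_v=\sum_{u\sim v}\frac{2}{t(u,v)+2}\Big(\frac1{\lambda_u}+\frac1{\lambda_v}\Big).$$

The score $q_v$ depends only on the subgraph within distance two of $v$. Following [22], call a graph *$\gamma$-triangle-dense* if $t(u,v)\ge\gamma\min(d_u,d_v)$ on every edge.

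**Theorem 3.7.** *Let $G$ be connected and unweighted, and let $K=K(\epsilon)$. With each of the following choices, the output of Algorithm 1 is w.h.p. $\epsilon$-equivalent to $G$.*

1. *Take $p_v=\min\{1,\,2K(\tau_v+1/(t_v+1))\}$. The expected number of nodes is at most $6K\sum_v1/(t_v+1)$. This is at most $6Kn/(\gamma\delta)$ if $G$ is $\gamma$-triangle-dense.*
2. *Take $p_v=\min\{1,3Kq_v\}$. If $G$ is $\gamma$-triangle-dense, the expected number of nodes is $O(Kn/(\gamma\min_v\lambda_v))$.*
3. *If $G$ is $d$-regular and $\lambda_v\ge\gamma d$ for all $v$, take the uniform probability $p_v=\min\{1,12K/(\gamma^2d)\}$.*

*Proof.* We check admissibility using Lemma 3.3. Note that $\iota_v\le1/(t_v+1)$.

In part 1, the node condition is immediate. On an edge with $p_u,p_v<1$,

$$p_up_v\ge\frac{4K^2\max(\tau_u,\tau_v)}{t(u,v)+1}\ge K\tau(u,v).$$

The size bound follows from $\sum_v\tau_v\le2I(G)$.

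In part 2, we have $\tau_v\le q_v$. Since $t(u,v)+2\le d_v+1$, we also have $q_v\ge1/\lambda_v$, and so $\iota_v\le2/\lambda_v\le2q_v$. This gives the node condition. For the edge condition, $t(u,v)+2\ge\max(\lambda_u,\lambda_v)$ implies $\tau(u,v)\le4/(\lambda_u\lambda_v)\le4q_uq_v$. The size bound follows, as in [22], from $\sum_{(u,v)\in E}1/\min(d_u,d_v)\le n$.

In part 3, $q_v\le4/(\gamma^2d)$, and raising probabilities preserves admissibility. □

As an example, join each node of a cycle to its $d$ nearest nodes, for even $d$ with $4\le d\le n/2$. The ego-networks have connectivity $\Omega(d)$, while the conductance is $\Theta(d/n)$. An additive guarantee is informative here only if its error is below $d/n$. Part 3 gives small relative error from a uniform sample of $\tilde O(n/d)$ nodes.

**Arbitrary graphs.** Without triangles, we satisfy the edge constraint by sampling gradually and recomputing the scores.

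**Theorem 3.8.** *For every connected unweighted graph $G$ and every $\epsilon\in(0,1)$, a randomized polynomial-time algorithm finds w.h.p. an $\epsilon$-equivalent induced subgraph with weights of the form $\xi_u\xi_v$. It has*

$$O\big(K(\epsilon)\,I(G)\big)=O\big(\epsilon^{-33}(n/\delta)\log^4n\big)$$

*nodes.*

*Proof.* Let $I=I(G)$ and $G_0=G$. We maintain that $G_i$ is connected, has total weight at most $n^3$, and satisfies $I(G_i)\le2I$.

Let $G_i$ have $n_i$ nodes, and put $K_i=n_i/(48I)$. Stop if $K_i<K(c'\epsilon)$, where $c'$ is a small constant. Otherwise, define $\epsilon_i\le c'\epsilon$ by $K(\epsilon_i)=K_i$.

By Lemma 3.3, at least half of the nodes have $\iota_v+\tau_v\le12I/n_i$. Give these nodes probability $1/2$, and give the others probability 1. Since $w_{uv}\tau(u,v)\le\tau_v$, this choice is $K_i$-admissible. Let $G_{i+1}$ be the output of Algorithm 1.

W.h.p., $G_{i+1}$ is connected and $\epsilon_i$-equivalent to $G_i$, and $n_{i+1}\le7n_i/8$. The total weight grows by a factor of at most $1+\epsilon_i$. By part 1 of Lemma 3.5 and (1),

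$$I(G_{i+1})\le(1+O(\epsilon_i))\sum_v\xi_v\iota_v\le(1+O(\epsilon_i))\,I(G_i).$$

There are $O(\log n)$ rounds. The $\epsilon_i$ increase geometrically, so their sum is $O(c'\epsilon)$. For small $c'$, the invariants persist and (2) gives total error at most $\epsilon$. The scores can be computed from the Laplacian pseudoinverse in polynomial time. □

## 4 LOWER BOUNDS

The dependence on $n/\delta$ is necessary for each regular triangle-dense graph individually.

**Theorem 4.1.** *Let $G$ be $d$-regular and $\gamma$-triangle-dense, and let $\epsilon\le\gamma/32$. Every weighted graph that is $\epsilon$-equivalent to $G$ has at least $\gamma n/(8(d+1))$ nodes.*

*Proof.* Order the nodes at random, and group them by the first element of their closed neighborhoods, as in min-hashing [9]. An edge in $t$ triangles stays inside a group with probability $(t+2)/(2d-t)\ge\gamma/2$. So some partition into parts of size at most $d+1$ has at least $\gamma nd/4$ internal edges.

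Parts with $e(S)<\gamma\,\partial(S)/8$ contain at most $\gamma nd/8$ internal edges in total. Each part contains at most $d(d+1)/2$. Hence at least $\gamma n/(4(d+1))$ nonempty parts satisfy $e(S)\ge\gamma\,\partial(S)/8$.

If the counterpart of such a part is empty, then $Z\ge e(S)/2$. This has probability at most $16\epsilon/\gamma\le1/2$. So in expectation at least half of these counterparts are nonempty. □

The next result shows that part 1 of Theorem 3.7 needs its triangle condition. Let $G$ consist of two cliques of size $s$ joined by a perfect matching. The matching edges lie in no triangles. Here $n/\delta=2$, so for constant $\epsilon$ Theorem 3.8 gives an equivalent graph on $O(\log^4n)$ nodes.

**Theorem 4.2.** *For this graph and large $s$, if $\sum_vp_v\le\sqrt s/100$, then the output of Algorithm 1 is $0.01$-equivalent to $G$ with probability at most $1/40$.*

*Proof.* For a matching edge, put $\pi_{uv}=p_up_v$. Then $\sum\sqrt{\pi_{uv}}\le\sqrt s/200$. The edges with $\pi_{uv}\le1/s$ have total survival probability at most $1/200$. There are at most $s/200$ other matching edges, each of expected weight 1. By Markov's inequality, with probability at least $39/40$ the weight between the sampled cliques $U_1,U_2$ is at most $s/4$. Suppose that this happens and that the graphs are $0.01$-equivalent.

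Transfer the partition of $G$ into its cliques. Some outcome has cut weight at most $2s$ and two parts of internal weight at least $s^2/3$. If $e(U_2)<s^2/10$, then both parts have internal weight at least $s^2/5$ within $U_1$. Each then has $\sum\xi_v\ge s\sqrt{2/5}$ on $U_1$, so the cut has weight at least $2s^2/5$, a contradiction. By symmetry, $e(U_1),e(U_2)\ge s^2/10$.

Now transfer $(U_1,U_2)$ to $G$. Both counterparts are nonempty with probability $1-O(1/s)$. Every nontrivial cut of $G$ has at least $s-1$ edges. The expected cut therefore exceeds $1.01\cdot s/4$, a contradiction. □

## 5 OPEN PROBLEMS

We showed that in graphs of large minimum degree a small node sample retains the partition structure with relative error, and that triangles and ego-networks can certify which nodes are safe to sample. Three questions remain. Can the overhead $\epsilon^{-33}\log^4n$ be reduced to the $\epsilon^{-2}\log n$ of edge sampling? Can nested partitions be transferred consistently, so that hierarchical clustering objectives are preserved? Finally, we have run no experiments: how small are the scores $\tau_v$ and $q_v$ on real networks?
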